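\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}

\title{A Short Proof of the Characterization of\\ Learnability in Valiant's Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

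\begin{document}
\maketitle

\begin{abstract}
In the learning model that Valiant proposed in 1984, all examples are positive,
membership queries are allowed, and false positives are forbidden. Hanneke,
Mehrotra, Velegkas, and Zampetakis recently proved that, over finite domains,
learnability in this model is equivalent to the existence of polynomial-size
adaptive-query compression schemes. Their proof turns a learner into a scheme
through a chain of intermediate constructions.

We give a short proof of their theorem, including its quantitative bounds. Our
scheme is an explicit greedy rule. A single run of the learner, at constant
accuracy and confidence, shows that each greedy query makes progress. A counting
argument then bounds the number of queries. The only tools are conditioning,
the union bound, and linearity of expectation.

As a by-product, a learner of complexity $m$ on $\zo^d$ yields schemes of size
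$O(m^2d)$, where the earlier bound was $O(m^2d^2)$.
\end{abstract}

\section{Introduction}

The learner in Valiant's 1984 paper \cite{Val84} draws positive examples of an
unknown concept and asks membership queries about it. It must return a subset of
the concept that captures most future examples. We use the information-theoretic
formulation of Hanneke, Mehrotra, Velegkas, and Zampetakis \cite{HMVZ26}, in which
the learner may be randomized and improper and has no time limit. Throughout, we
identify a Boolean function with its set of positive points.

\begin{definition}[Valiant's Learning Model \cite{Val84,HMVZ26}]\label{def:valiant}
Let $\cH$ be a class of subsets of a finite domain $\cX$. An algorithm
\emph{$(\eps,\delta)$-learns} $\cH$ if the following holds for every
$h^\star\in\cH$ and every distribution $\cD$ with $\cD(h^\star)=1$. Given
independent examples from $\cD$ and membership queries to $h^\star$, it returns a
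set $A\subseteq\cX$ that, with probability at least $1-\delta$, satisfies
\[
   A\subseteq h^\star \qquad\text{and}\qquad \cD(h^\star\setminus A)\le\eps .
\]
A sequence $(\cH_d)_{d\ge1}$, with $\cH_d$ a class over $\zo^d$, is
\emph{learnable in Valiant's model} if $\poly(d,1/\eps,1/\delta)$ examples and
queries suffice to $(\eps,\delta)$-learn $\cH_d$, for all $d$ and all
$\eps,\delta\in(0,1)$.
\end{definition}

The version without queries has long been understood \cite{Nat87,Shv90,Kiv95}.
The full model was characterized only recently \cite{HMVZ26}, by an interactive
form of sample compression. That characterization is easy to state, but the
passage from a learner to a compression scheme takes several stages. This
suggests a question.

\begin{center}
\emph{Is there a direct reason why a learnable class has small query compression schemes?}
\end{center}

\subsection{Our Results}

We give such a reason. Call a set $S\subseteq\cX$ \emph{realizable} if some
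concept in $\cH$ contains it. A \emph{query strategy} is a deterministic binary
decision tree whose internal nodes are membership queries.

\begin{definition}[Adaptive-Query Compression Scheme \cite{HMVZ26}]\label{def:scheme}
A query strategy is an \emph{adaptive-query compression scheme}, or simply a
\emph{scheme}, for a realizable set $S$ if it has the following property.
Whenever it is run on a concept $h\in\cH$ with $S\subseteq h$, every $g\in\cH$
that agrees with the answers also satisfies $S\subseteq g$. Its \emph{size} is the
depth of the tree.
\end{definition}

Our contribution is a new proof of the main theorem of \cite{HMVZ26}.

\begin{theorem}[Characterization; Theorem 1.1 of \cite{HMVZ26}]\label{thm:main}
For a sequence $(\cH_d)_{d\ge1}$, the following are equivalent.
\begin{enumerate}
\item The sequence is learnable in Valiant's model.
\item There is a polynomial $q$ such that, for every $d$, every realizable
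$S\subseteq\zo^d$ has a scheme of size at most $q(d)$.
\end{enumerate}
\end{theorem}

We prove it in a quantitative form that applies to every finite domain.

\begin{theorem}[Quantitative Characterization]\label{thm:quant}
Let $d,m\ge1$ and $q\ge0$ be integers, and let $\cH$ be a class over a domain
$\cX$ with $1\le|\cX|\le2^d$.
\begin{enumerate}
\item If every realizable set has a scheme of size at most $q$, then $\cH$ can be
$(\eps,\delta)$-learned with $\lceil (dq+\ln(1/\delta))/\eps\rceil$ examples and
$q$ queries, for all $\eps,\delta\in(0,1)$.
\item If $\cH$ can be $(\frac14,\frac14)$-learned with at most $m$ examples and at
most $m$ queries, then every realizable set has a scheme of size at most
\[
   \lceil 20\,m\ln|\cH|\rceil\ \le\ 56\,m^2d^2 .
\]
\end{enumerate}
\end{theorem}

This recovers the quantitative corollary of \cite{HMVZ26}, whose two bounds are
$q\cdot\widetilde O((d/\eps)\log(1/\delta))$ and $O(m^2d^2)$, with $m$ measured at
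$\eps=\delta=1/20$. Section~\ref{sec:main} proves both theorems without using any
outside result. If one also uses the Sauer--Shelah lemma, the second bound
improves by a factor of order $d$ (Section~\ref{sec:remaining}).

\begin{corollary}[Smaller Schemes]\label{cor:sharp}
Under the hypothesis of Item~2 of Theorem~\ref{thm:quant}, every realizable set
has a scheme of size at most $111\,m^2(d+1)$.
\end{corollary}

\subsection{Technical Overview}

Item~1 of Theorem~\ref{thm:quant} is an instance of Occam's razor, both here and
in \cite{HMVZ26}. The difficulty lies in Item~2.

\paragraph{The Earlier Proof.}
The only earlier proof we know of is that of \cite{HMVZ26}, whose scheme simulates
the learner. The learner is first boosted to very high confidence. It is then
shown to succeed simultaneously for all concepts consistent with its transcript.
Next, its randomness and examples are fixed so that this holds for every target.
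This gives a weak scheme, which certifies a third of $S$, and a recursion
certifies the rest. Finally, the cost of boosting is bounded through a
VC-dimension lower bound and the Sauer--Shelah lemma. Our proof needs none of
these intermediate statements.

\paragraph{Part 1 (A Good Query Exists).}
We measure progress by counting concepts rather than certified points. Let $\cB$
consist of the concepts that agree with the answers so far and do \emph{not}
contain $S$. The set $S$ is certified exactly when $\cB$ is empty. If no query is
sure to remove an $\Omega(1/m)$ fraction of $\cB$, then at each point almost all
of $\cB$ agrees with a single set $F\supseteq S$.

The key step is a choice of distribution that rules this out. Let each $g\in\cB$
name a point $x_g\in F\setminus g$, and draw examples from the law of $x_g$ for a
random $g$. The learner cannot distinguish a random $g$ from $F$. To be accurate,
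its output must contain most of the named points. To avoid false positives, it
must omit most of them. This contradiction is Lemma~\ref{lem:split}.

\paragraph{Part 2 (The Class Is Small).}
By Part~1, $O(m\log|\cH|)$ greedy queries empty $\cB$. To bound $|\cH|$, we note
that each nonempty concept is a union of $d$ outputs of the learner, and that a
learner with a fixed seed has few possible outputs (Lemma~\ref{lem:count}).

\subsection{Takeaways, Discussion, and Open Problems}

The greedy rule is defined from $\cH$ and $S$ alone, and the learner appears only
in its analysis. Thus one explicit algorithm learns every learnable class: run
the greedy rule on the sample, and return the intersection of the concepts that
agree with the answers.

The square of $m$ in Corollary~\ref{cor:sharp} cannot be avoided, even when
$d=O(\log m)$ (Remark~\ref{rem:square}). We have not determined the joint
dependence on the two parameters.

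\begin{description}
\item[Open Problem.] Is the bound $O(m^2d)$ tight in $m$ and $d$ simultaneously?
\end{description}

\subsection{Related Work}

\paragraph{Valiant's model.}
Definition~\ref{def:scheme} and Theorem~\ref{thm:main} are due to \cite{HMVZ26},
and we reuse three ideas from that paper. First, our proof of Item~1 of
Theorem~\ref{thm:quant} is theirs, with the union bound of \cite{BEHW87} written
out. Second, Lemma~\ref{lem:split} transfers the learner's guarantee to a concept
$g$ by conditioning the examples on $g$, as their uniform-success theorem does.
Third, Lemma~\ref{lem:count} reruns the learner on the points not yet covered, as
their boosting procedure does, although we use this only for counting. The
principle that a weak learner gives short exact descriptions of concepts appears
already in Schapire's work on boosting \cite{Sch90}.

\paragraph{Exact learning from queries.}
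Eliminating a fixed fraction of the candidates with each query is a classical
method. The closest precedent for our argument is due to Bshouty, Cleve,
Gavald\`a, Kannan, and Tamon \cite{BCGKT96}; see also \cite{SG04} and
\cite[Section~III]{AS05}. If $\gamma$ is the fraction of any subclass that the
best query is sure to eliminate, then exact learning needs
$\Omega(1/\gamma+\log|\cH|)$ queries, and the greedy algorithm uses
$O(\gamma^{-1}\log|\cH|)$. Related characterizations appear in
\cite{Heg95,HPRW96,HMST98}, and fractional versions of these parameters are
studied in \cite{AGM26}.

We follow this template, but its lower bound of $\Omega(1/\gamma)$ fails in
Valiant's model. For instance, singletons are learned from one example, although
no query splits them well. The new ingredient is Lemma~\ref{lem:split}, a
one-sided substitute for that bound, which we apply only to the concepts that do
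not contain $S$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Fix $d$, $\cX$, and $\cH$ as in Theorem~\ref{thm:quant}. Two sets \emph{agree} at
a point if both contain it or neither does. For any distribution $\cD$ on $\cX$,
we say that a set $A$ is \emph{good for $(h,\cD)$} if
\[
   A\subseteq h\qquad\text{and}\qquad \cD(h\setminus A)\le\tfrac14 .
\]

\paragraph{Learners.}
An \emph{$m$-learner} for $\cH$ draws a random seed, receives $m$ examples, makes
$m$ adaptive queries, and returns a set. It is deterministic once the seed is
fixed. For every target $h\in\cH$ and every $\cD$ with $\cD(h)=1$, its output is
good for $(h,\cD)$ with probability at least $\frac34$.

The hypothesis of Item~2 of Theorem~\ref{thm:quant} provides an $m$-learner: store
$m$ examples in advance, and pad with queries whose answers are ignored. We will
also run the learner on inputs that come from no concept in $\cH$. If it would
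then exceed its budget or fail to return, we cut it off and take its output to be
$\emptyset$.

\section{Characterization of Learnability}\label{sec:main}

This section contains the whole proof of Theorems~\ref{thm:main}
and~\ref{thm:quant}. We prove the two lemmas first, and then the two directions.

\subsection{A Good Query Exists}

\begin{lemma}[One-Sided Splitting]\label{lem:split}
Suppose $\cH$ has an $m$-learner. Let $F\subseteq\cX$ be any set, and let
$\cB\subseteq\cH$ be a nonempty family, no member of which contains $F$. Then there
is a point at which at least a $\frac1{20m}$ fraction of $\cB$ disagrees with $F$.
\end{lemma}

\begin{proof}
For each $g\in\cB$, fix a point $x_g\in F\setminus g$. Now let $g$ be uniform in
$\cB$, let $\cD$ be the law of $x_g$, and put
\[
   \gamma=\max_{x\in\cX}\ \Pr[\,g\text{ disagrees with }F\text{ at }x\,].
\]
Independently of $g$, run the learner on examples from $\cD$, answering its
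queries according to $F$. Let $A$ be its output, and let $p$ be the probability
that $A$ is not good for $(g,\cD)$.

\paragraph{The Output Is Usually Good for $g$.}
The examples and queries comprise at most $2m$ points, and they are independent
of $g$. So $g$ agrees with $F$ on all of them, except with probability at most
$2m\gamma$. When it does, all examples lie in $g$, and $A$ equals the output $A_g$
obtained from the same seed and examples with queries answered by $g$.

Fix $g$ and condition on all examples lying in $g$ (if this has probability zero,
there is nothing to bound). The examples are now independent draws from
$\cD(\cdot\mid g)$. Hence, with probability at least $\frac34$, the set $A_g$ is
good for $(g,\cD(\cdot\mid g))$, and therefore also for $(g,\cD)$. Altogether,
\[
   p\le\tfrac14+2m\gamma .
\]

\paragraph{Three Small Sets Cover $F$.}
The point $x_g$ has law $\cD$, is independent of $A$, and lies outside $g$. Thus
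\[
   \E[\cD(A)]=\Pr[x_g\in A]\le\Pr[A\not\subseteq g]\le p .
\]
The definitions of $p$ and $\gamma$ give
\[
   \E[\cD(g\setminus A)]\le\tfrac14+p
   \qquad\text{and}\qquad
   \E[\cD(F\setminus g)]\le\gamma .
\]
The sets $A$, $g\setminus A$, and $F\setminus g$ cover $F$, and $\cD(F)=1$. Adding
the three bounds yields
\[
   1\le\tfrac14+2p+\gamma\le\tfrac34+(4m+1)\gamma ,
\]
so $\gamma\ge 1/(16m+4)\ge1/(20m)$.
\end{proof}

\subsection{Learnable Classes Are Small}

\begin{lemma}[Counting]\label{lem:count}
If $\cH$ has an $m$-learner, then $|\cH|\le2^{4md^2}$.
\end{lemma}

\begin{proof}
Draw independent seeds $\rho_1,\dots,\rho_d$. Let $\cU$ be the family of all unions
$A_1\cup\dots\cup A_d$ in which $A_i$ is a possible output of the learner with seed
$\rho_i$. Given the seed, an output is determined by $m$ examples and $m$ answers.
Hence $|\cU|\le(2^{dm}\cdot2^m)^d\le2^{2md^2}$.

Fix a nonempty $h\in\cH$ and run the learner $d$ times with target $h$. Run $i$
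uses seed $\rho_i$ and fresh examples, uniform on the points of $h$ that no earlier
output covers (or on all of $h$, if there are none). Given the earlier runs, each
output is good for its own distribution with probability at least $\frac34$. If
all $d$ outputs are good, their union lies in $h$ and misses at most
$4^{-d}|h|<1$ points of $h$, so it equals $h$. Therefore
$\Pr[h\in\cU]\ge(3/4)^d\ge2^{-d}$.

Summing over nonempty $h$ gives $(|\cH|-1)\,2^{-d}\le\E|\cU|\le2^{2md^2}$. Thus
$|\cH|\le1+2^{3md^2}\le2^{4md^2}$.
\end{proof}

\subsection{Learnability Implies Query-Based Compression}

\begin{proof}[Proof of Item 2 of Theorem~\ref{thm:quant}]
Fix a realizable set $S$.

\paragraph{The Greedy Rule.}
Start with $\cB=\{g\in\cH: S\not\subseteq g\}$, and repeat the following steps
while $\cB\ne\emptyset$.
\begin{enumerate}
\item Let $F=S\cup\{x : x\text{ belongs to at least half of the members of }\cB\}$.
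\item Query a point $x$ at which the largest number of members of $\cB$ disagree
with $F$, breaking ties by a fixed order on $\cX$.
\item If $x\in S$ and the answer is negative, abort. Otherwise, delete from $\cB$
the concepts that contradict the answer.
\end{enumerate}

\paragraph{Correctness.}
At all times, $\cB$ consists of the concepts that agree with the answers and do not
contain $S$. On a target containing $S$, the rule never aborts, so it can stop only
with $\cB=\emptyset$. This is the requirement of Definition~\ref{def:scheme}.

\paragraph{Size.}
Consider a round that does not abort. No member of $\cB$ contains $F$, because
$F\supseteq S$. So if the answer agrees with $F$, Lemma~\ref{lem:split} shows that
at least a $\frac1{20m}$ fraction of $\cB$ is deleted. If the answer disagrees with
$F$, then $x\notin S$. In that case at least half of $\cB$ agrees with $F$ at $x$,
and all of these concepts are deleted.

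Initially $|\cB|<|\cH|$, since $S$ is realizable. After $t$ such rounds we
therefore have $|\cB|<|\cH|\,e^{-t/(20m)}$. Hence every branch ends within
$\lceil20m\ln|\cH|\rceil$ queries. By Lemma~\ref{lem:count} and the inequality
$80\ln2<56$, this is at most $56m^2d^2$.
\end{proof}

\subsection{Query-Based Compression Implies Learnability}

\begin{proof}[Proof of Item 1 of Theorem~\ref{thm:quant}]
Fix a scheme for each realizable set, padded to make exactly $q$ queries on every
branch. Padding is harmless, since extra answers can only exclude concepts. The
learner draws $n=\lceil(dq+\ln(1/\delta))/\eps\rceil$ examples and runs the scheme
for the set $S$ of these examples. It returns the intersection $A$ of all concepts
in $\cH$ that agree with the answers.

The target $h^\star$ is one of these concepts, and all of them contain $S$, so
$S\subseteq A\subseteq h^\star$. For a fixed target, $A$ is determined by the $q$
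queried points, so it belongs to a fixed family of at most $2^{dq}$ sets. A set
$A'$ in this family with $\cD(h^\star\setminus A')>\eps$ contains all $n$ examples
with probability at most $e^{-\eps n}$. By the union bound,
\[
   \Pr[\cD(h^\star\setminus A)>\eps]\le2^{dq}e^{-\eps n}\le\delta .\qedhere
\]
\end{proof}

\subsection{Completing the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:quant} to each $\cH_d$. If the sequence is learnable, then
Item~2 applies with $m=\poly(d)$ and gives schemes of size $\poly(d)$. If there
are schemes of size $\poly(d)$, then Item~1 gives a learner with
$\poly(d,1/\eps,1/\delta)$ examples and queries.
\end{proof}

Taking $d=\lceil\log_2N\rceil$ gives the same characterization over arbitrary
domains of size $N\ge2$, with $\log N$ in the role of the dimension.

\section{Proofs of Remaining Results}\label{sec:remaining}

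The characterization does not depend on this section.

\subsection{Proof of Corollary~\ref{cor:sharp} (Smaller Schemes)}

Recall that $\cH$ \emph{shatters} $Z$ if every subset of $Z$ has the form $h\cap Z$
with $h\in\cH$. The Sauer--Shelah lemma \cite{Sau72,She72} states that if $\cH$
shatters no set of more than $k$ points, then
$|\cH|\le\sum_{i\le k}\binom{|\cX|}{i}\le(|\cX|+1)^k$. It is shown in \cite{HMVZ26}
that shattered sets have size $O(m)$. We include a short variant of that argument.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Suppose $\cH$ shatters a set $Z$ of $8m$ points. Split $Z$ into $4m$ pairs, and form
$U$ by choosing one point from each pair, uniformly and independently. Run the
$m$-learner on a target $h$ with $h\cap Z=U$, using examples uniform on $U$.

Condition on the seed and the examples. At most $2^m$ outputs remain possible, and
the choices in the unsampled pairs are still uniform and independent. A good output
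$A$ has $A\cap Z\subseteq U$ and $|A\cap Z|\ge3m$, so it predicts the choices in at
least $2m$ unsampled pairs. Each fixed set is therefore good with probability at
most $2^{-2m}$. The learner then succeeds with probability at most
$2^{-m}<\frac34$, a contradiction.

The Sauer--Shelah lemma now gives $|\cH|\le2^{8m(d+1)}$. Since $160\ln2<111$, we
obtain $\lceil20m\ln|\cH|\rceil\le111\,m^2(d+1)$.
\end{proof}

\begin{remark}[The Square Is Necessary]\label{rem:square}
We adapt the hidden-block construction that \cite[Section~1.1]{AGM26} uses for
exact learning. For each $k\ge1$, there is a $k$-dimensional subspace
$L\subseteq\mathbb F_2^{8k}$ whose nonzero vectors have at least $2k$ nonzero
coordinates. This is the usual Gilbert--Varshamov argument: by Hoeffding's
inequality, a random linear map $\mathbb F_2^k\to\mathbb F_2^{8k}$ sends some
nonzero vector to one of smaller weight with probability at most $2^ke^{-k}<1$.

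Let $\cX$ consist of $k$ blocks of $8k$ points. Each concept is obtained by
deleting from $\cX$ the support of one vector of $L$, placed in one block. The zero
vector gives the concept $\cX$. A learner can query five random points in each
block and, upon seeing a negative answer, read that entire block. This identifies
the target with probability at least $1-(3/4)^5>\frac34$, using at most $m=13k$
queries.

Now run a scheme for $S=\cX$ on the target $\cX$. If some block receives fewer than
$k$ queries, then a nonzero vector of $L$ vanishes on all of them, and $S$ is not
certified. So every scheme for $S$ has size at least $k^2=m^2/169$, while
$\log|\cX|=O(\log m)$.
\end{remark}

\end{document}
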